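# SHARP BOUNDS FOR THE RECOVERY OF GREENWOOD'S DISTRIBUTION FROM MOMENTS: A PLATEAU AND A THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen's orthogonal series compute the distribution function of the square sum $U_n^2$ of symmetric Dirichlet variables, in particular of Greenwood's statistic, from moments. We study the accuracy that any method can guarantee from $N$ moments and the range alone. The Dirichlet parameter and the level of the quantile are fixed, and $n$ is large. For the first $N$ moments of $U_n^2$ or of $1/U_n$ the exact order is found for every $N$. For $U_n^2$, passing from $n^{1/3}$ to $n\log n$ moments gains only a factor of order $(\log n)^{2/3}$. For the moments behind Royen's table there is an explicit threshold $\kappa n$. Below it they asymptotically leave the value of the distribution function undetermined, and above it the accuracy has exact order $\sqrt n/N$.

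## 1 Introduction and Notation

If $n-1$ independent uniform points cut the unit interval into pieces of lengths $Y_1,\dots,Y_n$, then
$$U_n^2=Y_1^2+\dots+Y_n^2$$
is Greenwood's statistic, used in tests of uniformity and exponentiality. We allow more generally a Dirichlet vector with all parameters equal to $\alpha>0$. Greenwood's case is $\alpha=1$.

Moments have served in the study of this distribution since Moran (1947). Hill (1979) fitted Johnson curves, and Does et al. (1988) used Edgeworth expansions. Royen (2010) gave exact orthogonal series, based on three different sequences of moments, and obtained an eight digit table from one of these sequences. Erdmann-Pham et al. (2020) recover the distribution function (cdf) from $N$ moments with error $O(1/N)$ for fixed $n$.

What $N$ moments can guarantee is governed by Christoffel functions; see Freud (1971) and, for statistical consequences, Lindsay and Basak (2000). The order is $1/N$ inside the range of a fixed regular density on a compact interval, and $N^{-1/2}$ for the normal law. Fixed exponential weights are treated by Levin and Lubinsky (2001). The law of $U_n^2$, however, changes with $n$. It has a normal centre, a stretched exponential right tail and a bounded range. I know of no earlier sharp bound that is uniform in $n$ and $N$.

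Sections 2 and 3 contain the tools. Theorem 1 in section 4, the main result, gives matching upper and lower bounds for the first $N$ moments of $U_n^2$ and of $1/U_n$. There are four regimes, one of which is a long plateau. Theorem 2 in section 5 gives a sharp threshold for the moments used in Royen's table. Section 6 tabulates the numbers of moments required. All bounds concern worst-case accuracy, for fixed $\alpha$, a fixed level $p$ and large $n$. A series evaluated at the true law may converge faster, so they cast no doubt on the published table.

Let $X_1,\dots,X_n$ be independent with the gamma density $g_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, and put
$$Y=\sum X_i,\quad Z=\sum X_i^2,\quad U^2=U_n^2=Z/Y^2,\quad V=nU^2,\quad C=V^{-1/2}. \tag{1.1}$$
Then $U$ is independent of $Y$, and $1\le V\le n$. The limits in probability of $V$ and $C$ are $v_0=1+1/\alpha$ and $x_0=v_0^{-1/2}$. Formulas of Royen (2010) are cited by R. and their number. We consider three sets of data:

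1. $E\,U^{2j}$ for $1\le j\le N$, as in (R.4.10);
2. $\gamma_j=E\,C^j$ for $1\le j\le N$, as in (R.4.8);
3. $\gamma_{\alpha n+j}=E\,C^{\alpha n+j}$ for $0\le j\le N$, as in (R.4.6), (R.4.7) and the table.

A *competitor* for the $i$-th set is a random variable $U'$ in $[n^{-1/2},1]$ which yields the same data as $U$. Fix $p\in(0,1)$, let $u_p$ be the $p$-quantile of $U$, and define
$$\Delta_i(n,N)=\sup_{U'}\big|\Pr\{U'\le u_p\}-p\big|. \tag{1.2}$$
Every rule that computes the cdf at $u_p$ from these data and the range has worst-case error at least $\Delta_i/2$. The midpoint of the feasible values has error at most $\Delta_i$.

The letters $c,K$ denote positive constants which may change from line to line. They depend only on $\alpha$, $p$ and other parameters declared fixed. The same holds for the constants in $\asymp$ and for $n_0$, and we always assume $n\ge n_0$. The density of a variable $X$ is $f_X$, and $\tau_j$ is the Chebyshev polynomial with $\tau_j(\cos\theta)=\cos j\theta$.

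## 2 Some bounds for the distribution of $U$

Let $f_k$ be the joint density of $(\sum_{i\le k}X_i,\sum_{i\le k}X_i^2)$. Its characteristic function is integrable for large $k$ (Royen (2010), proof of Theorem 3). Hence $f_k$ is continuous. By the local limit theorem (Bhattacharya and Ranga Rao (1976), Theorem 19.1),
$$k\,f_k\big(k\alpha+y\sqrt k,\ k\alpha^2v_0+z\sqrt k\big)$$
converges uniformly to a nondegenerate normal density. The independence of $V$ and $Y$ gives
$$f_V(v)=\frac{\alpha^2n\,f_n(\alpha n,\alpha^2nv)}{g_{\alpha n}(\alpha n)}\asymp n^{3/2}f_n(\alpha n,\alpha^2nv),\qquad\text{so}\quad f_V\le K\sqrt n. \tag{2.1}$$

**Lemma 1.** *Fix $\delta\in(0,1/2]$ and $B>0$, and put $l=n-\lceil\delta n\rceil$. Let $q$ be a positive density on $(0,\infty)$ with mean $\alpha$, second moment $\alpha^2w$ and fourth moment at most $B$. Let $J$ and $\sigma$ be the mean and standard deviation of $\log(q/g_\alpha)$ under $q$. Then*
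$$f_V\big(v_0+\tfrac ln(w-v_0)\big)\ge c\sqrt n\,\exp(-nJ-2\sigma\sqrt n).$$

*Proof.* Consider the event that $\sum_{i\le l}\log(q/g_\alpha)(X_i)\le lJ+2\sigma\sqrt l$ and that $\sum_{i\le l}(X_i,X_i^2)$ is within $K\sqrt n$ of $(l\alpha,l\alpha^2w)$. By Chebyshev's inequality it has probability at least $1/2$ when the $X_i$ have density $q$. Since $J\ge0$, its probability under $g_\alpha$ is at least $\frac12\exp(-nJ-2\sigma\sqrt n)$.

On this event, the other $k=n-l$ variables must contribute a point within $K\sqrt n$ of their mean in order to reach $(\alpha n,\alpha^2(kv_0+lw))$. At such points $f_k\ge c/n$. Now apply (2.1). ∎

Put $A=n^{1/4}$ and
$$Q(t)=t^2\quad(t\le0),\qquad Q(t)=\min(t^2,A\sqrt t)\quad(t\ge0).$$
The change at $t=n^{1/6}$ is the familiar crossover for sums with stretched exponential tails (Nagaev (1969)). The function $Q$ increases with $|t|$ on each half-line, and
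$$Q(\lambda t)\le\lambda^2Q(t)\quad(\lambda\ge1),\qquad Q(t+s)\le4Q(t)+4s^2. \tag{2.2}$$
With $v_p=nu_p^2$ and $\xi=v_p^{-1/2}$, let
$$T_1=\sqrt n\,(V-v_p),\qquad T_2=\sqrt n\,(\xi-C).$$
Both increase with $U$ and vanish at $U=u_p$. For $i=1,2$, the $i$-th data set is equivalent to the first $N$ moments of $T_i$. We write $T$ for either variable and $f$ for its density. We put $b=n^{3/2}$ for $T_1$ and $b=n^{1/2}$ for $T_2$.

**Lemma 2.** *We have $|v_p-v_0|\le K/\sqrt n$ and:*

(a) *$-K\sqrt n\le T\le Kb$, and $f(t)\le K$ for $|t|\le1$;*

(b) *$E\,e^{c_1Q(T)}\le K$ for a constant $c_1\in(0,1]$;*

(c) *$f(t)\ge c\,e^{-K_1Q(t)}$ for $-c\sqrt n\le t\le cb$, with a constant $K_1$.*

*Proof.* We first treat $T_0=\sqrt n(V-v_0)$, with $b=n^{3/2}$. Part (a) follows from (2.1).

For (b), let $Z_0=(Z-EZ)/(\alpha^2\sqrt n)$. Then $Z_0\ge T_0$ if $Y\ge\alpha n$, and $Z_0\le T_0$ if $Y\le\alpha n$. By independence, each tail of $T_0$ is at most three times the corresponding tail of $Z_0$. For $\lambda\ge0$ we have $E\,e^{-\lambda(X_1^2-EX_1^2)}\le e^{K\lambda^2}$, whence $\Pr\{Z_0<-t\}\le e^{-ct^2}$ for $t>0$.

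For the right tail put $y=\max(n^{1/3},A\sqrt t)\ge Q(t)$. Then $\Pr\{\max X_i>y\}\le Kne^{-y/2}\le Ke^{-y/4}$. If $0\le\lambda\le1/(2y)$, then
$$E\exp\big(\lambda X_1^2\,1_{\{X_1\le y\}}\big)\le1+\lambda EX_1^2+\lambda^2E\big(X_1^4e^{X_1/2}\big).$$
Consequently
$$\Pr\{Z_0>t\}\le Ke^{-y/4}+\exp(-\lambda\alpha^2t\sqrt n+Kn\lambda^2).$$
Choose $\lambda=\varepsilon Q(t)/(t\sqrt n)$ with a small constant $\varepsilon$. Then $\lambda y\le\varepsilon$ and $n\lambda^2\le\varepsilon^2Q(t)$. So the right tail is at most $Ke^{-cQ(t)}$, and (b) follows.

For (c), choose a bounded function $h$ with $Eh(X_1)=EX_1h(X_1)=0$ and $EX_1^2h(X_1)=\alpha^2$. For small $|\theta|$, the density $q=(1+\theta h)g_\alpha$ has $w=v_0+\theta$, $J\le K\theta^2$ and $\sigma\le K|\theta|$. Lemma 1 with $\delta=1/2$ gives $f_{T_0}(t)\ge ce^{-Kt^2}$ for $|t|\le c\sqrt n$. This settles $t\le n^{1/6}$.

Now let $n^{1/6}\le t\le n^{3/2}/8$ and $x=(v_0+t/\sqrt n)/n$. We have
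$$U_n^2=Y_n^2+(1-Y_n)^2U_{n-1}^2,$$
where $Y_n=X_n/Y$ is beta$(\alpha,\alpha(n-1))$ distributed and independent of $U_{n-1}$. By (b), with probability at least $1/2$ the value $u=U_{n-1}^2$ satisfies $|u-v_0/n|\le Kn^{-3/2}$. In that case $n^{-3/2}\le x-u\le2tn^{-3/2}$. The positive root $y$ of $y^2+(1-y)^2u=x$ then satisfies
$$1/n\le y\le2u+\sqrt{x-u}\le\min\big(2/3,\ KQ(t)/n\big).$$
At this root the derivative of $y^2+(1-y)^2u$ has modulus at most $2$, and the beta density is at least $n^{-K}e^{-Kny}$. Since $Q(t)\ge n^{1/3}$, powers of $n$ are absorbed by $e^{-KQ(t)}$. This proves (c) for $T_0$.

By (b), the $p$-quantile of $T_0$ is bounded. Thus $T_1$ is a bounded shift of $T_0$, and (2.2) transfers the assertions. Finally, $T_2$ is an increasing function of $T_1$ that fixes $0$ and has derivative $C^3/2$. This derivative is at most $1/2$, and it is bounded below where $C\ge\xi/2$. Another use of (2.2) gives the assertions for $T_2$. ∎

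## 3 Some perturbations and kernel polynomials

The lower bounds rest on functions with vanishing moments. Obtaining such functions from boundary values of analytic functions is a classical device, which goes back to Stieltjes' examples. Here the function has to be fitted to $Q$.

**Lemma 3.** *Let $1\le a\le d$, $a\le c\sqrt n$ and $d\le cb$, with $c$ sufficiently small. Put $A_d=\min(A,d^{3/2})$ and*
$$\Lambda=a+\frac N{\sqrt{ad}}+\frac{A_d}{\sqrt a}\log\big(2\sqrt{d/a}\big). \tag{3.1}$$
*There is a $C^\infty$ function $G$, supported in $[-a-1,d+1]$, with*
$$\int t^jG(t)\,dt=0\quad(0\le j\le N),\qquad |G|+|G'|\le f/2,\qquad |G(0)|\ge c/\Lambda,$$
*and $|G^{(s+1)}|\le K_s\Lambda^s$ for every integer $s\ge0$.*

*Proof.* Put $R=\sqrt{d/a}$ and
$$z=z(t)=R\sqrt{\frac{t+a}{d-t}},\qquad t=d\,\frac{z^2-1}{z^2+R^2}.$$
This maps the upper $t$-half-plane onto the first quadrant. The interval $(-a,d)$ goes to the positive real axis, and the rest of the real line goes to the imaginary axis. Moreover $z(0)=1$, and $z=iR+O(1/|t|)$ at infinity.

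For $r\ge1$ define
$$B_r(z)=\frac{ir-z}{ir+z},\qquad\beta_r=\frac{r^2-1}{r^2+1},\qquad\phi_r=\tfrac12(B_r^2+1)-2\beta_rB_r+\beta_r^2.$$
These functions are bounded and analytic in the upper half-plane, and real on the imaginary axis. For real $z$ we have $|B_r|=1$, $|B_r'|\le2/r$, $|\phi_r'|\le6/r$ and
$$\Re\phi_r(z)=(\Re B_r(z)-\beta_r)^2=\Big(\frac{2r^2}{r^2+1}\cdot\frac{z^2-1}{z^2+r^2}\Big)^2.$$
Let
$$\phi=25a^2\phi_1+15A_d\sqrt a\int_1^{2R}\phi_r\,dr.$$
Then $\Re\phi(1)=0$, and we claim that $\Re\phi(z)\ge Q(t)$ for $z\ge0$.

If $z\le2$, then $Q(t)\le t^2\le a^2(z^2-1)^2\le25a^2\,\Re\phi_1(z)$. If $z\ge2$, put $y=\min(z,2R)\ge2$. Then $0<t\le\min(ay^2,d)$, so $Q(t)\le A_d\sqrt a\,y$. Also $\Re\phi_r(z)\ge9/64$ for $1\le r\le y$, and $15\cdot\frac9{64}(y-1)\ge y$. This proves the claim.

Now set
$$H=B_1^{\,k}B_R^{\,N+2}e^{-4K_1\phi},\qquad\psi(t)=\Im H(z(t)).$$
Since $|H(1)|=1$ and $B_1(1)=i$, we can choose $k\in\{0,1\}$ so that $|\psi(0)|\ge2^{-1/2}$. The function $H(z(t))$ is analytic in the upper half-plane, continuous up to the real line, and $O(|t|^{-N-2})$. By Cauchy's theorem the moments of $\psi$ of orders $0,\dots,N$ vanish. Furthermore, $\psi=0$ outside $[-a,d]$, and $|\psi|\le e^{-4K_1Q}$.

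For real $z$, the derivative bounds above give $|H'(z)|\le Ka\Lambda$. For $|t|\le a/2$ we have $z\le\sqrt3$ and $z'/z\le2/a$. Hence $|\psi'|\le K\Lambda$ on $[-1/2,1/2]$.

Let $\omega_h(t)=h^{-1}\omega(t/h)$, where $\omega$ is a fixed smooth probability density supported in $[-1,1]$. Take $h=\varepsilon/\Lambda$ with a small constant $\varepsilon$. Then $|(\psi*\omega_h)(0)|\ge1/2$. Put $G=\varepsilon'h\,\psi*\omega_h$. Convolution preserves the vanishing of the moments, and by (2.2)
$$|G^{(j)}(t)|\le K_j\,\varepsilon'h^{1-j}e^{-K_1Q(t)}.$$
For a small constant $\varepsilon'$, the assertions follow from Lemma 2(c). ∎

For the upper bounds we use the Posse–Markov–Stieltjes inequalities (Freud (1971), section I.5), in the following form. Let $\nu,\nu'$ be finite positive measures of compact support with equal moments of orders $0,\dots,N$, where $\nu$ has a density. Let $(-1)^j\varphi^{(j)}\ge0$ on $[x,\infty)$ for all $j\ge0$. Then every real polynomial $P$ of degree at most $N/2$ with $P(x)=1$ satisfies
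$$\Big|\int_x^\infty\varphi\,d(\nu-\nu')\Big|\le\varphi(x)\int P^2\,d\nu, \tag{3.2}$$
whether or not the end-point $x$ is included.

**Lemma 4.** *Let $a\ge1$ and write $t=a(z^2-1)$. Let $S$ be a real polynomial of degree at most $N$ with $S(1)=0$ and $\Omega=|S'(1)|>0$. Suppose that*

(i) *$|S(z)|^2\le e^{c_1Q(t)}$ for all real or imaginary $z$ for which $t$ lies in the range of $T=T_i$;*

(ii) *$|S(z)|\le4\Omega|z-1|$ for $z\ge0$, $|t|\le1$.*

*Then $\Delta_i(n,N)\le Ka/\Omega$.*

*Proof.* We may assume $\Omega\ge a$. With $S_1(z)=S(z)/(z-1)$, let
$$P(t)=\frac{S_1(z)+S_1(-z)}{S_1(1)+S_1(-1)}.$$
By (i), $|S_1(-1)|\le1/2$, so the denominator has modulus at least $\Omega/2$. Being even in $z$, $P$ is a real polynomial in $t$ of degree less than $N/2$, and $P(0)=1$.

Distinguishing $|z|\le2$ from $|z|>2$, we find $|z\pm1|\ge\min(|t|,1)/(3a)$. Therefore
$$P(t)^2\le K\Big(\frac a{\Omega\min(|t|,1)}\Big)^2e^{c_1Q(t)}$$
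on the range of $T$. By (i) and (ii), also $|P|\le K$ on $[-1,1]$. Lemma 2(a) and (b) give $E\,P(T)^2\le Ka/\Omega+K(a/\Omega)^2$. Apply (3.2) with $\varphi=1$ and $x=0$. ∎

## 4 The accuracy attainable from the first $N$ moments

**Theorem 1.** *Fix $\alpha>0$ and $p\in(0,1)$. Let $m=n$ for $i=1$ and $m=\sqrt n$ for $i=2$, and put*
$$L=\begin{cases}
N^{1/2}, & 1\le N\le n^{1/3} & \text{(I)}\\
n^{1/6}\big(1+\log(N/n^{1/3})\big)^{2/3}, & n^{1/3}<N\le m\log n & \text{(II)}\\
n^{1/6}(N/m)^{2/3}, & m\log n<N\le m\sqrt n & \text{(III)}\\
N/m, & N>m\sqrt n & \text{(IV)}.
\end{cases}$$
*Then*
$$\Delta_i(n,N)\asymp1/L\qquad\text{for all }n\ge n_0\text{ and all }N\ge1. \tag{4.1}$$

*Moreover, for each fixed integer $s\ge0$ there is a competitor whose cdf at $u_p$ differs from $p$ by at least $c_sL^{-s-1}$ and which has the following properties. Its density $\tilde f$ on the scale of $T_i$ satisfies $|\tilde f-f|\le f/2$. The difference $\tilde f-f$ is smooth, vanishes near both end-points of the range, and has its derivatives of orders $0,\dots,s$ bounded by $1$.*

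Remarks: Regime (I) has the normal rate and regime (IV) the rate for a compact interval. Regime (II) is the plateau. With $n^{1/3}$ moments of $U_n^2$ the accuracy has order $n^{-1/6}$, and with $n\log n$ moments it still has order $n^{-1/6}(\log n)^{-2/3}$.

By the second assertion, the lower bound in (4.1) survives exact knowledge of the density near the end-points, such as (R.4.1) and (R.4.3). If $s$ derivatives of the density are also known to within $1$, an error of order $L^{-s-1}$ remains.

The substitution $t=a(z^2-1)$ turns the right tail into the borderline weight $e^{-|z|}$. For that weight a logarithmic rate of polynomial approximation is known from Freud et al. (1978).

*Proof.* Note that $m=A\sqrt b$. Put $\ell=1+\log^+(N/n^{1/3})$. Then $L^{3/2}=A\ell$ in (II), and $L^{3/2}=AN/m=N/\sqrt b$ in (III). In both regimes $n^{1/6}\le L\le\sqrt n$.

*Lower bounds.* We choose $a\le\sqrt n$ and $d\le b$, with $1\le a\le d$, so that $\Lambda\le KL$ in (3.1). Replacing $a,d$ afterwards by $\max(1,ca)$, $\max(1,cd)$ meets the conditions of Lemma 3 and increases $\Lambda$ by at most a constant factor.

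In (I) take $a=d=\sqrt N$. Each term of (3.1) is at most $\sqrt N$.

In (IV) take $a=\sqrt n$ and $d=b$. Then $\Lambda\le\sqrt n+N/m+\log(2n)\le KL$.

In (II) and (III) take $a=L$ and $d=\min(b,N^2/A^2)\ge L$. Then
$$\Lambda\le L+\frac A{\sqrt L}\Big[\max(1,N/m)+\log\big(2\min(Nn^{-1/3},n)\big)\Big].$$
In (III) the bracket is at most $KN/m$. In (II) it is at most $K\ell$, because $N\ge m$ implies $\ell\ge\frac16\log n\ge N/(6m)$. In both cases $\Lambda\le KL$.

With $G$ from Lemma 3 and a small constant $\varepsilon_s$, the function $\tilde f=f+\varepsilon_sL^{-s}G'$ is a probability density. By partial integration it has the same first $N$ moments as $f$. Its cdf at $0$ is $p+\varepsilon_sL^{-s}G(0)$. This proves the second assertion, and the case $s=0$ gives the lower bound in (4.1).

*Upper bound in (III) and (IV).* Let $j$ be the largest odd integer not exceeding $N$. With $K\ge1$ from Lemma 2(a), put
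$$R=1+\sqrt{1+Kb/a},\qquad S(z)=\tau_j\big((z-1)/R\big),\qquad\Omega=j/R.$$
For the real $z$ occurring in Lemma 4 we have $|z-1|\le R$, so $|S(z)|\le\min(1,\Omega|z-1|)$.

For $z=iy$ write $(z-1)/R=\cos(\theta+i\eta)$. Since $R\ge2$, we have $|\cos\theta|\le1/2$ and thus $|\eta|\le2|y|/R$. As $|t|/a=1+y^2$,
$$|S(iy)|^2\le e^{4\Omega|y|}\le e^{2\Omega t^2/a^2}.$$

In (IV) take $a=K\sqrt n$, so that no imaginary $z$ occurs. In (III) take $a=K_2L$ with a large constant $K_2$. Then $\Omega\le N\sqrt{a/b}=K_2^{-3/2}a^2\le c_1a^2/2$. In both cases Lemma 4 applies and $R\asymp\sqrt{b/a}$. Hence $\Delta_i\le K\sqrt{ab}/N\le K/L$.

*Upper bound in (I) and (II).* Take $a=L$ and write $w=z^2-1=t/a$. For $r\ge1$ let
$$e_r(z)=\frac{r^2+1-z^2+i\sqrt2\,rz}{r^2+i\sqrt2\,r}.$$
Then $e_r(1)=1$, and for real $z$
$$|e_r(z)|^2=1+\frac{w^2}{r^4+2r^2},\qquad\frac d{dz}\arg e_r(z)=\frac{\sqrt2\,r(r^2+1+z^2)}{r^4+2r^2+w^2}. \tag{4.2}$$
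The derivative equals $\sqrt2/r$ at $z=1$ and is at most $2\sqrt2/r$ for $|w|\le1$. For imaginary $z$ we have $|w|\ge1$ and $|e_r(z)|\le1+2|w|/r$.

Let $k=\lfloor\varepsilon L^2/\ell\rfloor$ with a small constant $\varepsilon\le1/12$. For large $n$, the case $k=0$ occurs only in (I) with $L^2<1/\varepsilon$, where the bound is trivial. So let $k\ge1$ and define
$$\Pi(z)=\prod_{k<j\le N/2}e_{j/k}(z),\qquad S(z)=\frac{\Pi(z)-\overline{\Pi(\bar z)}}{2i}.$$
The polynomial $S$ is real and has degree at most $N$. It satisfies $S(1)=0$ and
$$\Omega=S'(1)=\sqrt2\,k\sum_{k<j\le N/2}1/j.$$

In both regimes $N\ell/L^2=e^{\ell-1}\ell^{-1/3}$. The ratio $\lfloor N/2\rfloor/k$ lies between $1/(3\varepsilon)$ and $1/\varepsilon$ times this number. The harmonic sum therefore lies between $2\ell/3$ and $\ell\log(1/\varepsilon)$, so that
$$\tfrac13\varepsilon L^2\le\Omega\le2\varepsilon\log(1/\varepsilon)L^2. \tag{4.3}$$

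Since $L^{3/2}\le A\ell$, we have $k\le\varepsilon\min(a^2,A\sqrt a)$. For real $z$, (4.2) now gives
$$\log|\Pi(z)|^2\le k\int_1^\infty\log(1+w^2r^{-4})\,dr\le5k\min(w^2,|w|^{1/2})\le5\varepsilon Q(t).$$
For imaginary $z$ we have $t<0$ and
$$\log|\Pi(z)|^2\le3\Omega w^2\le6\varepsilon\log(1/\varepsilon)Q(t).$$
Thus condition (i) of Lemma 4 holds for small $\varepsilon$. For $z\ge0$ and $|t|\le1$ we have $|\Pi|\le\sqrt e$ and $|\arg\Pi|\le2\Omega|z-1|$, which gives (ii). By Lemma 4 and (4.3), $\Delta_i\le KL/\Omega\le K/L$. ∎

## 5 A threshold for the moments $\gamma_{\alpha n+j}$

The third data set determines the expectations of the functions $x^{\alpha n}P(x)$ of $C$. These are incomplete polynomials in the sense of Lorentz, and we use the weighted potential theory developed for them (see Saff and Totik (1997)).

For real $z$, let $M_j(z)$ be the $j$-th moment of the density proportional to $u^{\alpha-1}e^{-zu-u^2/2}$ on $(0,\infty)$. In terms of parabolic cylinder functions,
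$$M_j(z)=\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)}\,\frac{D_{-\alpha-j}(z)}{D_{-\alpha}(z)}.$$
Put $x(z)=M_1(z)/\sqrt{M_2(z)}$, and define a continuous function $W$ on $(0,1)$ by
$$W(x)=-\alpha\log x\quad(x\le x_0),\qquad W'(x(z))=-z\sqrt{M_2(z)}. \tag{5.1}$$

**Lemma 5.** *The map $z\mapsto x(z)$ is a decreasing bijection of $\mathbb R$ onto $(x_0,1)$. The function $W$ is $C^1$, is strictly convex, and tends to $\infty$ at $0$ and at $1$. The function $I(x)=W(x)+\alpha\log x$ vanishes on $(0,x_0]$ and increases strictly on $[x_0,1)$. For $x\in(x_0,1)$,*
$$\Pr\{C\ge x\}\le e^{-nI(x)+o(n)},\qquad f_C(x)\ge e^{-nI(x)-o(n)}, \tag{5.2}$$
*the second bound holding uniformly on compact subsets.*

*Proof.* Consider the densities $q(u)=g_\alpha(u)e^{-su-tu^2}/g^*(s,t)$ with $s\in\mathbb R$ and $t>0$, where $g^*$ is the normalizing factor. In this exponential family, the map from $(s,t)$ to the first two moments is injective and has a nonsingular Jacobian.

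Under $q$, the variable $\sqrt{2t}\,u$ has the moments $M_j(z)$ with $z=(1+s)/\sqrt{2t}$. For each $z$ exactly one member has mean $\alpha$, namely the one with $\sqrt{2t}=M_1/\alpha$. Its second moment is $\alpha^2/x(z)^2$. So $x(z)$ is injective and has a nonvanishing derivative.

As $z\to\infty$, we have $z^jM_j\to\Gamma(\alpha+j)/\Gamma(\alpha)$, so $x\to x_0$ and $(s,t)\to0$. As $z\to-\infty$, we have $M_j\sim|z|^j$, so $x\to1$ and $q$ tends to a point mass. Hence the mean of $\log(q/g_\alpha)$ under $q$,
$$J(x)=-s\alpha-t\alpha^2x^{-2}-\log g^*(s,t),$$
tends to $0$ at $x_0$ and to $\infty$ at $1$. On differentiation the terms with $ds$ and $dt$ cancel, leaving $J'(x)=2t\alpha^2x^{-3}=M_2/x>0$. Partial integration gives $M_2+zM_1=\alpha$. Thus $J'(x)-\alpha/x=-z\sqrt{M_2}$, and $I=J$.

The function $z\sqrt{M_2(z)}$ increases strictly. For $z\le0$ this holds because $M_2$ decreases. For $z>0$ it holds because $z^2M_2$ is the second moment of the density proportional to $u^{\alpha-1}e^{-u-u^2/(2z^2)}$. Its limit at $\infty$ is $\alpha/x_0$. So $W'$ is continuous and strictly increasing.

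The density bound follows from Lemma 1 for this family and the continuity of $I$, on letting $n\to\infty$ and then $\delta\to0$.

Finally, the event $\{C\ge x,\ |Y-\alpha n|\le\sqrt n\}$ has probability at least $c\Pr\{C\ge x\}$. On it, $sY+tZ\le n(s\alpha+t\alpha^2x^{-2})+O(\sqrt n)$. Markov's inequality for $e^{-sY-tZ}$ gives the tail bound. ∎

Write
$$\langle h\rangle_{x_-,x_+}=\frac1\pi\int_{x_-}^{x_+}\frac{h(x)\,dx}{\sqrt{(x-x_-)(x_+-x)}}.$$
The mean $\langle W'\rangle$ is continuous and strictly increasing in each end-point. For $x_-=x_0$ it is negative when $x_+$ is near $x_0$. It tends to $\infty$ as $x_+\to1$, because $W\to\infty$ and the weight is bounded below. Hence there is a unique $x_1\in(x_0,1)$ with $\langle W'\rangle_{x_0,x_1}=0$. We define
$$\kappa=\kappa(\alpha)=\langle xW'(x)\rangle_{x_0,x_1}. \tag{5.3}$$
This is a covariance of two strictly increasing functions, so $\kappa>0$.

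**Theorem 2.** *Fix $\alpha>0$, $p\in(0,1)$ and $\rho>0$, and let $n\ge n_0$.*

(a) *If $\rho<\kappa$, there is a constant $x_*\in(x_0,1)$ with the following property. For $N\le\rho n$, every probability law on $[n^{-1/2},x_*]$ is within total variation distance $e^{-cn}$ of a law on $[n^{-1/2},1]$ with exactly the moments $\gamma_{\alpha n},\dots,\gamma_{\alpha n+N}$. In particular, $\Delta_3(n,N)\to\max(p,1-p)$.*

(b) *If $\rho>\kappa$, then $\Delta_3(n,N)\asymp\sqrt n/N$ for all $N\ge\rho n$.*

Remarks: Below the threshold the data are compatible with values of the cdf at $u_p$ near $0$ and near $1$. Above it they are as good, up to constants, as $\gamma_1,\dots,\gamma_N$. So the missing low moments, which (R.3.7) supplies by infinite series, then bring no gain in order. A rough numerical evaluation, not used below, gives $\kappa(1)\approx0.065$.

*Proof.* We use the following facts for the weight $e^{-W/\rho}$ (Saff and Totik (1997), Theorems I.1.3, I.4.8, III.1.3, IV.1.10 and IV.1.11).

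- There is a positive measure $\sigma$ of mass $\rho$, with continuous logarithmic potential, whose support is an interval $[x_-,x_+]\subset(0,1)$. On this interval $\langle W'\rangle=0$ and $\langle xW'\rangle=\rho$.
- The function $\Psi(y)=\int\log|x-y|\,d\sigma(x)-W(y)$ attains its maximum over $(0,1)$ at every point of the support.
- The empirical measures of the Fekete points, that is, of points $y_0,\dots,y_k$ maximizing $\prod_{i<j}|y_i-y_j|\prod_ie^{-kW(y_i)/\rho}$, converge weakly to $\sigma/\rho$.

Two different intervals with $\langle W'\rangle=0$ are strictly nested. For such an interval, with centre $y$ and half-length $r$,
$$\langle xW'\rangle=\frac r\pi\int_0^\pi\cos\theta\;W'(y+r\cos\theta)\,d\theta.$$
Subtract the function $W'(y+r\cos\theta)$ of the smaller interval from that of the larger one. The difference has mean zero and the sign of $\cos\theta-\cos\theta_0$ for some $\theta_0$. Hence the larger interval has the larger value of $\langle xW'\rangle$. Comparison with (5.3) gives
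$$x_->x_0\ \text{ if }\rho<\kappa,\qquad x_-<x_0\ \text{ if }\rho>\kappa. \tag{5.4}$$
Let $\mu$ denote the law of $C$.

*Part (a).* On $(0,x_-]$ the function $\Psi$ is strictly concave and is maximal at $x_-$, so it increases strictly. Since $I(x_0)=0$, we can fix $x_*\in(x_0,x_-)$ with
$$I(x_*)+\Psi(x_*)-\Psi(x_-)=-2\eta<0.$$

Let $P$ be a polynomial of degree at most $\rho n$. The function $\log|P(y)|-n\int\log|x-y|\,d\sigma(x)$ is subharmonic off the support and bounded above at infinity. The maximum principle gives, for $0<y\le x_*$,
$$y^{\alpha n}|P(y)|=e^{nI(y)}|P(y)|e^{-nW(y)}\le e^{-2\eta n}\max_{[x_-,x_+]}|P|e^{-nW}.$$

Split the support into $n$ equal intervals. On each of them $e^{-nW}$ varies by a bounded factor. By the Legendre expansion, the maximum of $|P|$ on such an interval is at most $(\rho n+1)^2$ times its average there. So the maximum in the last display is at most $Kn^3\int_{x_-}^{x_+}|P|e^{-nW}dx$. Together with (5.2) this yields
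$$y^{\alpha n}|P(y)|\le e^{-\eta n}\int_{x_-}^{x_+}|P(x)|\,x^{\alpha n}\,d\mu(x),\qquad0<y\le x_*. \tag{5.5}$$

Let $\lambda$ be a positive measure on $(0,x_*]$ of mass at most $1$. By (5.5) and the Hahn–Banach theorem there is a function $h_\lambda$, vanishing outside $[x_-,x_+]$, such that $|h_\lambda|\le e^{-\eta n}$ and
$$\int x^{\alpha n+j}h_\lambda\,d\mu=\int x^{\alpha n+j}\,d\lambda,\qquad0\le j\le N.$$
Now let $\lambda$ be the prescribed law, let $\mu_0$ be the restriction of $\mu$ to $(0,x_*]$, and put
$$\mu'=\mu-\mu_0+h_{\mu_0}\mu+\vartheta\,(\lambda-h_\lambda\mu).$$
For every $\vartheta$ this measure has the required moments. By (5.2), $\mu-\mu_0$ has mass $O(e^{-cn})$. So $\mu'$ has mass $1$ for some $\vartheta=1+O(e^{-cn})$. For this $\vartheta$ it is positive and exponentially close to $\lambda$.

Finally, $\{U\le u_p\}=\{C\ge\xi\}$ and $\xi\to x_0$. Taking for $\lambda$ the point masses at $x_0/2$ and at $x_*$ gives the limit of $\Delta_3$.

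*Part (b), upper bound.* Fix $\rho'\in(\kappa,\rho)$. Put $k=\lfloor\rho'n/2\rfloor$ and $n'=2k/\rho'$, so that $0\le n-n'\le K$. Let $y$ be the smallest of $k+1$ Fekete points for the weight $e^{-W/\rho'}$. By (5.4) and weak convergence, $y<x_0$ and $\theta:=y/\xi\le\theta_1$ for a constant $\theta_1<1$.

Let $P_0$ be the polynomial of degree $k$ that equals $1$ at $y$ and vanishes at the other Fekete points. Their extremal property gives
$$P_0(x)^2e^{-n'W(x)}\le e^{-n'W(y)}=y^{\alpha n'}.$$
Replacing $x$ by $\theta x$, we obtain
$$(x/\xi)^{\alpha n}P_0(\theta x)^2\le Ke^{nI(\theta_1x)},\qquad0<x\le1. \tag{5.6}$$

The right side has bounded expectation under $\mu$. Indeed, $I(\theta_1x)=0$ for $x\le x_0/\theta_1$. The rest of $(0,1]$ is covered by finitely many intervals $[x',x'']$ with $\max(x_0,\theta_1x'')<x'<1$. By (5.2), each contributes at most $K\exp\{n(I(\theta_1x'')-I(x'))+o(n)\}$, which tends to $0$.

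Let $j$ be the largest odd integer with $k+j\le N/2$, so that $j\ge cN$. Put
$$P(x)=P_0(\theta x)\,\frac{\tau_j(x-\xi)}{\tau_j'(0)\,(x-\xi)}.$$
Then $P(\xi)=1$, and on $[0,1]$ the second factor has modulus at most $\min(1,1/(j|x-\xi|))$. Apply (3.2) at the point $\xi$, with $d\nu=x^{\alpha n}d\mu$ and $\varphi(x)=x^{-\alpha n}$. By (5.6),
$$\Delta_3\le K\,E\Big[e^{nI(\theta_1C)}\min\Big(1,\frac n{j^2T_2^2}\Big)\Big].$$
On $\{|T_2|\le1\}$ the exponential equals $1$, and Lemma 2(a) bounds the contribution by $K\sqrt n/j$. The remainder is at most $Kn/j^2$. Thus $\Delta_3\le K\sqrt n/N$.

*Part (b), lower bound.* Apply Lemma 3 to $T_2$, with $a=d=c\sqrt n$ and with $N+\lceil\alpha n\rceil$ in place of $N$. Then $\Lambda\le KN/\sqrt n$. For small $c$, the variable $x=\xi-t/\sqrt n$ is bounded away from $0$ on the support of $G$. Put
$$\tilde G(t)=\varepsilon\,x^{\lfloor\alpha n\rfloor-\alpha n}G(t).$$
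For a small constant $\varepsilon$, the function $f+\tilde G'$ is a probability density. By partial integration, $\int x^{\alpha n+j}\tilde G'\,dt$ is a multiple of $\int x^{\lfloor\alpha n\rfloor+j-1}G\,dt$, which vanishes for $0\le j\le N$. Hence $\Delta_3\ge|\tilde G(0)|\ge c\sqrt n/N$. ∎

## 6 Some required numbers of moments

Each $\Delta_i$ is nonincreasing in $N$. Theorems 1 and 2 therefore give the least $N$ with $\Delta_i(n,N)\le n^{-\beta}$, for fixed $\alpha$, $p$, $\beta$ and $n\to\infty$. The entries containing $\kappa$ are asymptotic equalities. The others are exact up to constant factors.

| data | $0<\beta<1/6$ | $1/6<\beta<1/2$ | $\beta\ge1/2$ |
|---|---|---|---|
| $E\,U^{2j}$ | $n^{2\beta}$ | $n^{3/4+3\beta/2}$ | $n^{1+\beta}$ |
| $\gamma_j$ | $n^{2\beta}$ | $n^{1/4+3\beta/2}$ | $n^{1/2+\beta}$ |
| $\gamma_{\alpha n+j}$ | $\kappa n$ | $\kappa n$ | $n^{1/2+\beta}$ |

In the first row the exponent jumps from $1/3$ to $1$ at $\beta=1/6$. For $\beta\ge1/2$, the moments of $U_n^2$ are needed in numbers larger by a factor of order $\sqrt n$ than those on which Royen's table is based.
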